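\documentclass[11pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremst}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ctr}{ctr}
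\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Stability of optimal transport between bounded densities]
{Stability exponents of optimal transport between densities bounded above and below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the quadratic optimal transport map and its potential depend on the target measure, in the $2$-Wasserstein distance, when the source and the targets have densities bounded above and below on convex bodies of $\R^d$, $d\geq2$. We prove that the best H\"older exponents that do not depend on the density bounds are $1/3$ for maps and $2/3$ for potentials. When the contrast of the densities is at most $\kappa$, both exponents improve. The gain is of order exactly $\kappa^{-1/4}$ in the plane, and of order between $\kappa^{-1/2}$ and $\kappa^{-1/4}$ in higher dimension. On a suitable non-convex target domain, the exponent $1/3$ for maps cannot be improved even for a uniform source and targets arbitrarily close to uniform.
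\end{abstract}

\maketitle

\section{Introduction}

Let $\X\subset\R^d$ be a convex body, that is, a compact convex set with non-empty interior. Let $\rho$ be a probability density on $\X$, bounded above and below by positive constants, and let $\Y\subset\R^d$ be compact. By Brenier's theorem \cite{Bre}, every probability measure $\mu$ on $\Y$ is the image of $\rho$ under the gradient of a convex function, and this gradient is the optimal transport map for the quadratic cost. We write $\W_p$ for the $p$-Wasserstein distance.

\begin{definition}[Maps and potentials]\label{def:pot}
We denote by $T_\mu=\nabla\phi_\mu$ the Brenier map from $\rho$ to $\mu$, where $\phi_\mu$ is convex and Lipschitz on $\X$ and $\int\phi_\mu\dd\rho=0$. We define the dual potential $\psi_\mu$ on $\R^d$, and then extend $\phi_\mu$ to $\R^d$, by
\[
\psi_\mu(y)=\max_{x\in\X}\ \sca xy-\phi_\mu(x),\qquad
\phi_\mu(x)=\max_{y\in\Y}\ \sca xy-\psi_\mu(y).
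\]
\end{definition}

Delalande and M\'erigot \cite{DM} proved that $T_\mu$ and $\phi_\mu$ are H\"older continuous functions of $\mu$, with exponents independent of $d$. They obtained better exponents for targets whose densities are bounded above and below. This article determines how much that assumption can give. The case of a convex $\Y$ is of particular interest, because all the Brenier maps are then bi-H\"older homeomorphisms, by Caffarelli's theory \cite{Caf1,Caf2}.

\subsection*{Existing results}
Our starting point is the following statement \cite[Corollary~4.8]{DM}.

\begin{theoremst}[Delalande, M\'erigot]
Assume that $\Y$ has a rectifiable boundary and that $\mu,\nu$ are densities on $\Y$ lying between two fixed positive constants. Then
\[
\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq C\,\W_2(\mu,\nu)^{1/5},\qquad
\nr{\phi_\mu-\phi_\nu}_{\LL^2(\rho)}\leq C\,\W_2(\mu,\nu)^{3/5}.
\]
\end{theoremst}

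Two other regimes are now well understood. The first is that of arbitrary targets in $\Y$. M\'erigot \cite{Mer} proved a sharp $\W_1^{1/4}$ estimate for maps. For a uniform source, the preprint \cite{OAI} proves a $\W_2^{1/3}$ estimate and its optimality, which disproves a square-root estimate conjectured by Letrouit \cite{Let}. The exponent $1/3$ was extended to log-concave sources in \cite{LM,Ruan,WW}. Letrouit and Manole \cite{LM} also show that potentials are Lipschitz in $\W_2$ for log-concave sources on convex bodies. The extremal targets in \cite{OAI,WW} are finitely supported, so that their Brenier maps are discontinuous.

The second regime is that of regular maps. The exponent $1/2$ holds if $T_\mu$ is Lipschitz, by a result of Ambrosio reported in \cite{Gig}, and the exponent $1$ holds if $\phi_\mu$ is moreover strongly convex \cite{MBNW}. See also \cite{CDK} for regular densities.

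Bounded densities on convex bodies lie between these regimes. Atoms and discontinuities are excluded, and one could hope for the exponent $1/2$, or even $1$. We show that both fail in general.

\subsection*{Contributions}
The \emph{contrast} $\ctr(\sigma)$ of a density $\sigma$ is the ratio between its essential supremum and its essential infimum on its domain.

\begin{definition}[Stability exponents]
Let $\X,\Y$ be convex bodies and $\kappa>1$. Densities $\rho$ on $\X$ and $\mu,\nu$ on $\Y$ are \emph{$\kappa$-admissible} if $\ctr(\rho)\max(\ctr(\mu),\ctr(\nu))\leq\kappa$. We denote by $\alpha(\kappa)$ and $\beta(\kappa)$ the suprema of the exponents $\alpha$ and $\beta$ for which
\[
\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq C\,\W_2(\mu,\nu)^{\alpha},\qquad
\nr{\phi_\mu-\phi_\nu}_{\LL^2(\rho)}\leq C\,\W_2(\mu,\nu)^{\beta}
\]
hold with a common constant for all $\kappa$-admissible triples.
\end{definition}

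\begin{theoremst}[Corollaries \ref{cor:lower}, \ref{cor:maps} and \ref{cor:pot}]
Let $d\geq2$ and let $\X,\Y$ be convex bodies. There is $c>0$, depending only on $\X$ and $\Y$, such that for every $\kappa>1$,
\begin{align*}
\tfrac13+c\,\kappa^{-\theta_d}&\leq\alpha(\kappa)\leq\tfrac13+2\,\kappa^{-1/4},\\
\tfrac23+c\,\kappa^{-\theta_d}&\leq\beta(\kappa)\leq\tfrac23+3\,\kappa^{-1/4},
\end{align*}
where $\theta_2=1/4$ and $\theta_d=1/2$ for $d\geq3$. Moreover, $\alpha(\kappa)<1$ for every $\kappa>1$, and $\alpha(\kappa)<1/2$ for $\kappa>10^4$.
\end{theoremst}

In the examples behind this theorem, $\rho$ and $\mu$ are fixed, only $\nu$ varies, and $\nu/\mu$ is as close to $1$ as one wishes. The source is uniform in the example for maps. The target $\mu$ is uniform in the example for potentials.

Without convexity of $\Y$, the exponents $1/3$ and $2/3$ remain valid, but the gain can disappear.

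\begin{theoremst}[Theorems \ref{th:stab} and \ref{th:cusp}]
If $\Y$ is compact and $\mu$ has a bounded density, then for every probability measure $\nu$ on $\Y$,
\[
\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq C\,\W_2(\mu,\nu)^{1/3},\qquad
\nr{\phi_\mu-\phi_\nu}_{\LL^2(\rho)}\leq C\,\W_2(\mu,\nu)^{2/3}.
\]
For $d\geq2$, there are a box $\X$ and a domain $\Y$ with rectifiable boundary on which the first exponent cannot be increased, even if $\rho$ and $\mu$ are uniform and $|\nu/\mu-1|\leq\delta$ for an arbitrary fixed $\delta>0$.
\end{theoremst}

The sharp replacements for $1/5$ and $3/5$ in the theorem of Delalande and M\'erigot are therefore $1/3$ and $2/3$.

\begin{remark}[Bi-H\"older maps]
If $\mu$ has a bounded density and $\nabla\phi_\mu,\nabla\psi_\mu$ are $b$-H\"older on $\R^d$, we obtain the exponent $\frac{1+b}{3-b}$ for maps. For $d\geq2$ and every $b\in(0,1)$, this is the best exponent depending only on $b$ (Theorem~\ref{th:stab} and Proposition~\ref{prop:sharpb}). It joins the exponents $1/3$ and $1$ of the two regimes above.
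\end{remark}

\begin{remark}[What remains open]
We do not compute $\alpha(\kappa)$ or $\beta(\kappa)$ exactly, and for $d\geq3$ we do not determine the order of the gain.
\end{remark}

The stability estimates (\S\ref{sec:stab}) adapt known arguments. The main novelty lies in the examples and in the dependence on $\kappa$. We build a Brenier map that sends boxes of size $t\times t^a$ to boxes of size about $t^a\times t$, with $a$ close to $2\kappa^{-1/4}$. Moving the target across the short side of its box can displace the map along the long side (\S\ref{sec:maps}). It can also change the potential at unit distance from the box (\S\ref{sec:pot}). The matching bound in the plane comes from a result of independent interest (\S\ref{sec:holder}): the optimal exponent in Caffarelli's H\"older estimate is of order $\kappa^{-1/4}$ when $d=2$.

\section{Stability estimates}\label{sec:stab}

For a convex function $f$ on $\R^d$, set $o_rf(x)=\diam\partial f(\overline B(x,r))$. Given $a\in[0,1]$, we say that $f$ satisfies $(H_a)$ with constant $L$ if
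\[
o_rf(x)\leq Lr^a\qquad\text{for all }x\in\R^d,\ r>0.
\]
The potentials of Definition~\ref{def:pot} always satisfy $(H_0)$.

\begin{theorem}[Stability]\label{th:stab}
Let $\mu,\nu$ be probability measures on a compact set $\Y$, and assume that $\mu$ has a bounded density. If $\phi_\mu$ satisfies $(H_a)$ and $\psi_\mu$ satisfies $(H_b)$, then
\[
\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq C\,\W_2(\mu,\nu)^{\frac{1+a}{3-b}}.
\]
If $\psi_\mu$ and $\psi_\nu$ both satisfy $(H_b)$, then
\[
\nr{\phi_\mu-\phi_\nu}_{\LL^2(\rho)}\leq C\,\W_2(\mu,\nu)^{\frac{2}{3-b}}.
\]
The constants depend only on $\X,\Y,a,b$, on the bounds for $\rho$ and $\mu$, and on the constants in $(H_a)$ and $(H_b)$.
\end{theorem}

On convex bodies, the hypotheses are provided by the next proposition, whose proof is postponed to \S\ref{sec:holder}.

\begin{proposition}[H\"older exponent]\label{prop:holder}
Let $\X,\Y$ be convex bodies of $\R^d$, $d\geq2$, and assume that $\ctr(\rho)\ctr(\mu)\leq\kappa$. Then $\phi_\mu$ and $\psi_\mu$ satisfy $(H_a)$ with $a=c\,\kappa^{-\theta_d}$. Here $c>0$ depends only on $\X,\Y$, and the constant $L$ depends only on $\X,\Y,\kappa$.
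\end{proposition}

Since $\frac{1+a}{3-a}\geq\frac13+\frac{4a}9$ and $\frac2{3-a}\geq\frac23+\frac{2a}9$, these two statements give the following.

\begin{corollary}\label{cor:lower}
For convex bodies $\X,\Y$ and $d\geq2$, one has $\alpha(\kappa)\geq\frac13+c\,\kappa^{-\theta_d}$ and $\beta(\kappa)\geq\frac23+c\,\kappa^{-\theta_d}$.
\end{corollary}

The proof of Theorem~\ref{th:stab} goes through the Fenchel gap
\[
G_\mu(x,y)=\phi_\mu(x)+\psi_\mu(y)-\sca xy,
\]
which is non-negative as soon as $x\in\X$ or $y\in\Y$. It vanishes on the support of the optimal plan $\gamma_\mu=(\mathrm{id},T_\mu)_\#\rho$. Integrating $G_\mu-G_\nu$ against $\gamma_\nu-\gamma_\mu$ gives
\begin{equation}\label{eq:gap}
\G:=\int(\psi_\nu-\psi_\mu)\dd(\mu-\nu)=\int G_\mu\dd\gamma_\nu+\int G_\nu\dd\gamma_\mu.
\end{equation}
We use the strong convexity estimate of \cite[Theorem~2.1 and Proposition~3.1]{DM}, which in our setting reads
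\begin{equation}\label{eq:DM}
\nr{\phi_\mu-\phi_\nu}^2_{\LL^2(\rho)}\leq C\,\G,
\end{equation}
with $C$ depending on $\X$, $\Y$ and $\ctr(\rho)$. Comparing maps through the gap is a known method \cite{Gig,MBNW,Mer}. The next lemma is a variant of an estimate of Carlier, Delalande and M\'erigot \cite{CDM}.

\begin{lemma}\label{lem:osc}
Let $f$ be convex and Lipschitz and satisfy $(H_a)$, and let $\sigma$ be a bounded probability density with compact support. Then $\int(o_rf)^2\dd\sigma\leq Cr^{1+a}$ for all $r>0$.
\end{lemma}

\begin{proof}
We may assume $r\leq1$. Let $k_r$ be the uniform probability density on $B(0,4r)$. Subtracting from $f$ a supporting affine function at $x$ gives a function $g\geq0$. By convexity and Jensen's inequality,
\[
r\,o_rf(x)\leq C\sup_{B(x,2r)}g\leq C\,(k_r*g)(x)=C\,(k_r*f-f)(x).
\]
If $\chi\geq0$ is a smooth cutoff equal to $1$ on the support of $\sigma$, then
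\[
\int\chi\,(k_r*f-f)=\int(f-f(0))(k_r*\chi-\chi)\leq Cr^2.
\]
Thus $\int o_rf\dd\sigma\leq Cr$, and we conclude with $(H_a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stab}]
Let $w=\W_2(\mu,\nu)$ and let $\pi$ be an optimal plan between $\mu$ and $\nu$. The plan $\gamma_\nu$ minimizes the integral of $G_\mu$ among the couplings of $\rho$ and $\nu$. Glue $\gamma_\mu$ and $\pi$ into a random triple $(x,y,y')$. Then $(x,y')$ is such a coupling and $x\in\partial\psi_\mu(y)$. With $s=|y-y'|$, we have for every $r>0$
\[
G_\mu(x,y')=\psi_\mu(y')-\psi_\mu(y)-\sca x{y'-y}\leq s\,o_s\psi_\mu(y)\leq s\,o_r\psi_\mu(y)+Lr^{b-1}s^2.
\]
Lemma~\ref{lem:osc} and the choice $r=w^{2/(3-b)}$ yield
\begin{equation}\label{eq:gapbound}
\int G_\mu\dd\gamma_\nu\leq Cw\,r^{\frac{1+b}2}+Lr^{b-1}w^2\leq Cw^{\frac4{3-b}}.
\end{equation}
Gluing $\gamma_\nu$ and $\pi$ instead gives $x\in\partial\psi_\nu(y')$ and $G_\nu(x,y)\leq s\,o_s\psi_\nu(y)$, where $y$ still has law $\mu$. If $\psi_\nu$ satisfies $(H_b)$, the same bound therefore holds for $\int G_\nu\dd\gamma_\mu$. The estimate on potentials follows from \eqref{eq:gap} and \eqref{eq:DM}.

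For the maps, fix $x$ and put $D=|T_\nu(x)-T_\mu(x)|$ and $G=G_\mu(x,T_\nu(x))$. Let $e$ be the direction of $T_\nu(x)-T_\mu(x)$. The inequality $G_\mu(x+se,T_\nu(x))\geq0$ gives
\begin{equation}\label{eq:D}
D\leq o_s\phi_\mu(x)+G/s\qquad\text{for all }s>0.
\end{equation}
We may assume $L\geq\diam\Y$. We claim that for every $r>0$,
\[
D^2\leq4\,(o_r\phi_\mu(x))^2+4Lr^{a-1}G.
\]
If $2\,o_r\phi_\mu(x)<D\leq2Lr^a$, this follows from \eqref{eq:D} with $s=r$. If $D>2Lr^a$, then $a>0$, and we use \eqref{eq:D} with the value $s>r$ for which $D=2Ls^a$. The remaining case is trivial. We integrate, apply Lemma~\ref{lem:osc} and choose $r^2=\int G_\mu\dd\gamma_\nu$, to get
\[
\nr{T_\mu-T_\nu}_{\LL^2(\rho)}^2\leq C\Big(\int G_\mu\dd\gamma_\nu\Big)^{\frac{1+a}2}.
\]
Together with \eqref{eq:gapbound}, this concludes the proof.
\end{proof}

\section{Lower bounds for optimal transport maps}\label{sec:maps}

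We define below a function $K:(0,1]\to[1,\infty)$ such that
\begin{equation}\label{eq:K}
K(a)\leq4/a^2,\qquad \lim_{a\to1}K(a)=K(1)=1.
\end{equation}

\begin{theorem}[Maps, convex domains]\label{th:maps}
Let $d\geq2$, let $\X,\Y$ be convex bodies and let $\rho$ be uniform on $\X$. Let $a\in(0,1]$ and $\kappa>K(a)^2$. There is a density $\mu$ on $\Y$ with $\ctr(\mu)<\kappa$ and the following property. For every $\delta>0$, there are $c,C>0$ and densities $\nu_t$, defined for small $t>0$, such that $|\nu_t/\mu-1|\leq\delta$ and
\[
\W_2(\mu,\nu_t)\leq Ct^{\frac{3+a}2},\qquad
\nr{T_\mu-T_{\nu_t}}_{\LL^2(\rho)}\geq c\,t^{\frac{1+3a}2}.
\]
\end{theorem}

\begin{corollary}\label{cor:maps}
For $d\geq2$ and $\kappa>1$, one has $\alpha(\kappa)<1$ and $\alpha(\kappa)\leq\frac13+2\kappa^{-1/4}$. If $\kappa>10^4$, then $\alpha(\kappa)<\frac12$.
\end{corollary}

\begin{proof}
For small $\delta$, the triples $(\rho,\mu,\nu_t)$ are $\kappa$-admissible. Hence $\alpha(\kappa)\leq\frac{1+3a}{3+a}\leq\frac13+\frac{8a}9$ whenever $K(a)^2<\kappa$. By \eqref{eq:K}, this applies to some $a<1$, and to every $a\in(2\kappa^{-1/4},1]$. Finally, $\frac{1+3a}{3+a}<\frac12$ when $a<\frac15$.
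\end{proof}

\subsection*{A singular potential}
We use anisotropically homogeneous convex functions with pinched Hessian determinant. Such functions were introduced by Wang \cite{Wang} as counterexamples to regularity. We need a family with the optimal order of pinching that deforms continuously into a quadratic form.

It is obtained by a partial Legendre transform. Suppose that $F(s,q)$ satisfies $F_{ss}>0>F_{qq}$. Then $f(z)=\max_q\,(F(z_1,q)+z_2q)$ is convex, as a maximum of convex functions. At the point $z=(s,-F_q(s,q))$, a direct computation gives
\begin{equation}\label{eq:leg}
\nabla f=(F_s,q),\qquad \partial_{22}f=-1/F_{qq},\qquad \det\DD^2f=-F_{ss}/F_{qq}.
\end{equation}

\begin{lemma}\label{lem:fa}
There are convex functions $f_a\in C^1(\R^2)$, $a\in(0,1]$, jointly smooth in $(a,z)$ for $z\neq0$, such that $f_1(z)=\frac38z_1^2+\frac23z_2^2$ and, for $t>0$ and $z\neq0$,
\[
f_a(tz_1,t^az_2)=t^{1+a}f_a(z),\qquad a^2/4\leq\det\DD^2f_a(z)\leq4/a^2.
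\]
\end{lemma}

\begin{proof}
Put $\tau=a/2$, $N=s^2+\tau^2q^2$, $M=q^2+\tau^2s^2$ and
\[
F(s,q)=\frac1{1+a}\Big(N^{\frac{1+a}2}-M^{\frac{1+a}2}\Big).
\]
Then
\[
F_{ss}=N^{\frac{a-1}2}\,\frac{as^2+\tau^2q^2}N-\tau^2M^{\frac{a-1}2}\,\frac{q^2+a\tau^2s^2}M.
\]
On the unit circle, $N$ and $M$ lie in $[\tau^2,1]$. The first term then lies in $[a,1/\tau]$ and the subtracted term lies in $[0,\tau]$, so that $a/2\leq F_{ss}\leq2/a$. Since $F(s,q)=-F(q,s)$, the same bounds hold for $-F_{qq}$.

These second derivatives are homogeneous of degree $a-1>-1$. Hence $(s,q)\mapsto(s,-F_q)$ is a homeomorphism of $\R^2$ which fixes $0$ and is a diffeomorphism elsewhere. The transform $f_a$ of $F$ has the stated properties, by \eqref{eq:leg} and the homogeneity of $F$.
\end{proof}

We define $K(a)$ as the least $K$ such that $1/K\leq\det\DD^2f_b\leq K$ away from $0$ for all $b\in[a,1]$. Then \eqref{eq:K} holds, by homogeneity and continuity in $b$.

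A \emph{rescaling} of $f$ is a function $f(Az)/\det A$, where $A$ is a positive diagonal matrix. Rescalings preserve the range of the Hessian determinant and the homogeneity relation. Note that $|z|^2/2$ is a rescaling of $f_1$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $b,b'\in[a,1]$ and $K>K(a)$. Let $f$ be a rescaling of $f_b$ and $U$ a neighborhood of $0$. There is $g\in C^1(\R^2)$, equal to $f$ outside $U$ and to a rescaling of $f_{b'}$ near $0$, which is smooth away from $0$ and satisfies there $\DD^2g>0$ and $1/K\leq\det\DD^2g\leq K$.
\end{lemma}

\begin{proof}
It suffices to treat $f=f_b$. Fix a smooth compactly supported $\chi$ equal to $1$ near $0$. If $|b-b'|$ is below a threshold depending only on $a$ and $K$, then $f_b$ and $f_{b'}$ are $C^2$-close on the support of $\chi(1-\chi)$, and $\chi f_{b'}+(1-\chi)f_b$ satisfies the Hessian bounds. Rescaling by $A=\operatorname{diag}(t,t^b)$ leaves $f_b$ unchanged, and brings the modified region inside $U$ when $t$ is large. For general $b,b'$, we repeat this step finitely many times, in smaller and smaller neighborhoods of $0$.
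\end{proof}

We now insert this singularity in a Brenier map from $\X$ to $\Y$. Two elementary facts will be used.

First, we may translate $\X$ and $\Y$, and apply a change of variables $(x,y)\mapsto(\lambda Ax,\lambda A^{-1}y)$ with $\lambda>0$ and $A$ symmetric positive definite. This preserves Brenier maps and contrasts, and changes the distances that we compare by bounded factors. We call it a \emph{normalization}.

Second, two $C^1$ strictly convex functions on a closed convex set that agree near its boundary have the same gradient image. Indeed, $y$ fails to be the gradient of $f$ at an interior point exactly when $f-\sca y\cdot$ has a local minimum on the boundary.

Write $x=(x_1,x')\in\R\times\R^{d-1}$ and, for a parameter $R>0$, set
\[
z(x)=(x_1,|x'|-R).
\]

\begin{proposition}\label{prop:insert}
Let $\X,\Y,a,\kappa$ be as in Theorem~\ref{th:maps}. After a normalization, there are $R>0$, open balls $B'\Subset B\Subset\operatorname{int}\X$ centered at $0$, and a strictly convex $C^1$ function $\Psi$ on $\operatorname{int}\X$ such that:
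\begin{itemize}
\item[(i)] $\nabla\Psi$ sends the uniform measure on $\X$ to a density on $\Y$ with contrast less than $\kappa$;
\item[(ii)] on $B$, the function $\Psi(x)-|x|^2/2$ has compact support in $B'$;
\item[(iii)] near the sphere $\{z(x)=0\}\subset B'$, one has $\Psi=f(z)+Rz_2+R^2/2$, where $f$ is a rescaling of $f_a$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $K$ with $K(a)<K<\sqrt\kappa$. Lemma~\ref{lem:glue} gives a function $g$ equal to $|z|^2/2$ outside the unit disc and to a rescaling $f$ of $f_a$ near $0$. Set
\begin{equation}\label{eq:Psi0}
\Psi_0(x)=g(z)+Rz_2+R^2/2,\qquad z=z(x).
\end{equation}
This function equals $|x|^2/2$ where $|z(x)|\geq1$. The eigenvalues of its Hessian are those of $\DD^2g$, together with $d-2$ copies of $(R+\partial_2g)/(R+z_2)$. The latter tend uniformly to $1$ as $R\to\infty$. We fix $R$ large, and balls $B'\Subset B$ with $\{|z(x)|\leq1\}\subset B'$.

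The Brenier potential between the uniform measures on $\X$ and $\Y$ is smooth in the interior of $\X$, where its Hessian is positive and has constant determinant \cite{Caf1}. We normalize so that, at the interior point $0$, its gradient vanishes and its Hessian is the identity. By taking $\lambda$ large, we make it as $C^2$-close to $|x|^2/2$ on $2B$ as we wish, up to a constant. A cutoff in $2B\setminus B$ then makes it equal to $|x|^2/2$ on $B$, with an arbitrarily small change of the Hessian. Finally, we replace it by $\Psi_0$ on $B$.

The resulting function $\Psi$ is $C^1$. Outside the sphere $\{z(x)=0\}$, its Hessian is positive, with determinant in $[1/K',K']$ for some $K'<\sqrt\kappa$. A line meets this sphere at most twice, so $\Psi$ is strictly convex. Its gradient image has not changed, and the sphere and its image are negligible. The change of variables formula gives (i).
\end{proof}

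\subsection*{Perturbation of the target}
Let $Q=[1,2]\times[-1,1]$. The next lemma changes the first component of a gradient without changing its distribution.

\begin{lemma}\label{lem:pert}
Let $f$ be smooth on $Q$ and let $m$ be smooth on $[-1,1]$. Assume that $\nr f_{C^3},\nr m_{C^2}\leq E$, that $\DD^2f\geq\mathrm{Id}/E$ and that $m\geq1/E$. For $\eps>0$ small in terms of $E$, there is a smooth $\tilde f$, equal to $f$ near $\partial Q$, such that
\[
\nr{\tilde f-f}_{C^2}\leq C\eps,\qquad\nr{\partial_1\tilde f-\partial_1f}_{\LL^2(Q)}\geq c\,\eps,
\]
and such that $\partial_1\tilde f$ and $\partial_1f$ have the same distribution under $m(z_2)\dd z$. The constants $c,C>0$ depend only on $E$.
\end{lemma}

\begin{proof}
The map $z\mapsto(p,z_2)=(\partial_1f(z),z_2)$ is a diffeomorphism. The interior of its image contains a square centered at some point $(p_0,0)$, whose size depends only on $E$. On this image, let $w(p,z_2)=pz_1-f(z)$ be the Legendre transform in the first variable, so that $z_1=w_p$. Fix a smooth $\chi\neq0$, odd in its second variable, with small enough support, and put
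\[
\tilde w(p,z_2)=w(p,z_2)+\eps\,\chi(p-p_0,z_2)/m(z_2).
\]
For small $\eps$, the derivative $\tilde w_{pp}$ is bounded below by a positive constant. Let $\tilde f$ be the inverse transform of $\tilde w$. It equals $f$ near $\partial Q$, and $|\partial_1\tilde f-\partial_1f|\leq C\eps$. Its derivatives up to order two are smooth functions of those of $\tilde w$ at $(\partial_1\tilde f,z_2)$. Since $w$ is bounded in $C^3$, this gives the $C^2$ estimate.

On each horizontal line, the endpoint of the interval $\{\partial_1f\leq p\}$ moves by $\tilde w_p-w_p$. The weighted measure of this sublevel set thus changes by $\eps\int\partial_1\chi(p-p_0,z_2)\dd z_2=0$. Finally, computing the area between two increasing graphs in two ways,
\[
\int_Q|\partial_1\tilde f-\partial_1f|\dd z=\iint|\tilde w_p-w_p|\dd p\dd z_2\geq c\,\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:maps}]
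Let $\Psi$ and $f$ be given by Proposition~\ref{prop:insert}, and let $\mu=(\nabla\Psi)_\#\rho$. For small $t$, formula (iii) holds on
\begin{equation}\label{eq:Qt}
Q_t=\{x:\ (z_1/t,z_2/t^a)\in Q\},
\end{equation}
a set with volume of order $t^{1+a}$. Apply Lemma~\ref{lem:pert} to $f$ and to the weight $m(s)=(R+t^as)^{d-2}$, with a constant $E$ independent of $t$. Define $\Psi_t$ by replacing $f(z)$ with $t^{1+a}\tilde f(z_1/t,z_2/t^a)$ on $Q_t$, and put $\nu_t=(\nabla\Psi_t)_\#\rho$.

By homogeneity of $f$, the functions $\Psi_t$ and $\Psi$ agree near $\partial Q_t$. For small $\eps$, the function $\Psi_t$ is strictly convex, so that $T_{\nu_t}=\nabla\Psi_t$. In the rescaled variables, the preimages of a point under the two gradients are $O(\eps)$ apart, and the Jacobians at these preimages have ratio $1+O(\eps)$. Hence $\nu_t/\mu=1+O(\eps)$ uniformly in $t$. We fix $\eps$ such that $|\nu_t/\mu-1|\leq\delta$.

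On $Q_t$, the first components of the two maps differ by $t^a(\partial_1\tilde f-\partial_1f)$, evaluated in the rescaled variables. Therefore
\[
\nr{T_\mu-T_{\nu_t}}_{\LL^2(\rho)}^2\geq c\,t^{2a}\,t^{1+a}.
\]

It remains to couple the two images of $\rho|_{Q_t}$. Under this measure, $x'/|x'|$ is independent of $z$, and $z$ has density proportional to $(R+z_2)^{d-2}$. Both maps send $x$ to a point $y=(y_1,y')$ with $y'/|y'|=x'/|x'|$ and $|y'|=R+O(t)$. By Lemma~\ref{lem:pert}, the pair $(y_1,y'/|y'|)$ has the same distribution for both maps. We can thus couple the two images by changing only $|y'|$, which gives $\W_2(\mu,\nu_t)^2\leq Ct^2\,t^{1+a}$.
\end{proof}

\subsection*{Bi-H\"older maps and non-convex domains}
We give two further uses of the same perturbation.

\begin{proposition}[Optimality for bi-H\"older maps]\label{prop:sharpb}
Let $d\geq2$, let $\X=\Y=[0,1]^d$ and let $\rho$ be uniform. Let $b\in(0,1)$ and $\alpha>\frac{1+b}{3-b}$. There are smooth densities $\mu_t,\nu_t$ with bounded contrast such that $\phi_{\mu_t}$ and $\psi_{\mu_t}$ satisfy $(H_b)$ with a common constant, and
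\[
\nr{T_{\mu_t}-T_{\nu_t}}_{\LL^2(\rho)}\big/\W_2(\mu_t,\nu_t)^\alpha\longrightarrow\infty\qquad\text{as }t\to0.
\]
\end{proposition}

\begin{proof}
Fix a small $a>0$ and consider the function $\Psi_0$ of \eqref{eq:Psi0}. Lemma~\ref{lem:glue}, applied from $a$ to $1$, gives a smooth $\bar f$ with positive Hessian which equals $f$ outside the disc of radius $1/2$. In $\Psi_0$, we replace $f$ by $t^{1+a}\bar f(z_1/t,z_2/t^a)$. This does not affect $Q_t$. The new function is smooth, and its Hessian determinant is pinched independently of $t$. By homogeneity, its Hessian has eigenvalues in $[ct,C/t]$. It equals $|x|^2/2$ outside a fixed compact set.

Divide $[0,1]^d$ into $n^d$ equal cubes, with $n=\lceil t^{-b/(1-b)}\rceil$. Inside each of them, add to $|x|^2/2$ a translated and isotropically scaled copy of this compactly supported modification. The resulting Brenier map $T$ and its inverse are $C/t$-Lipschitz, and they move points by at most $C/n$. For $r\leq\sqrt d$, their moduli of continuity are therefore at most
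\[
C\min(r/t,\ r+1/n)\leq C\big(r+(r/t)^bn^{b-1}\big)\leq Cr^b.
\]
Let $\mu_t=T_\#\rho$. On $\R^d$, the gradients of its two potentials are $T$ and $T^{-1}$ composed with the projection on the cube, so $(H_b)$ holds uniformly.

Perturbing every copy as in the proof of Theorem~\ref{th:maps} gives $\nu_t$ such that
\[
\W_2(\mu_t,\nu_t)\leq Cn^{-1}t^{\frac{3+a}2},\qquad
\nr{T_{\mu_t}-T_{\nu_t}}_{\LL^2(\rho)}\geq c\,n^{-1}t^{\frac{1+3a}2}.
\]
These bounds rule out every exponent larger than $\frac{2b+(1-b)(1+3a)}{2b+(1-b)(3+a)}$, which tends to $\frac{1+b}{3-b}$ as $a\to0$.
\end{proof}

\begin{theorem}[Maps, non-convex domain]\label{th:cusp}
Let $d\geq2$. There are a box $\X$ and a compact domain $\Y$ with rectifiable boundary whose uniform measures $\rho$ and $\mu$ have the following property. For every $\delta>0$, there are $c>0$ and densities $\nu_t\neq\mu$ on $\Y$ such that $|\nu_t/\mu-1|\leq\delta$, $\W_2(\mu,\nu_t)\to0$ as $t\to0$, and
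\[
\nr{T_\mu-T_{\nu_t}}_{\LL^2(\rho)}\geq c\,\frac{\W_2(\mu,\nu_t)^{1/3}}{|\log\W_2(\mu,\nu_t)|^{8/3}}.
\]
\end{theorem}

\begin{proof}
It suffices to treat $d=2$, and then to take products with $[0,1]^{d-2}$. Let $q_0=e^{-3}$. For $Z=s+iq$ with $0\leq s\leq q_0$ and $|q|\leq q_0$, set $H(Z)=-1/\log Z$ and $H(0)=0$. If $Z=e^{-\ell+i\vartheta}$, then $\ell>2$ and
\[
\arg H'(Z)=-\vartheta+2\arctan(\vartheta/\ell)\in(-\pi/2,\pi/2).
\]
Let $F$ be the real part of a primitive of $H$. Then $F_s=\re H$, $F_q=-\im H$ and $F_{ss}=-F_{qq}=\re H'>0$ away from $0$.

Choose $q_1$ with $0<q_1<\min_s\im H(s+iq_0)$. On $\X=[0,q_0]\times[-q_1,q_1]$, define $\phi(x)=\max_{|q|\leq q_0}(F(x_1,q)+x_2q)$. By \eqref{eq:leg}, the gradient $\nabla\phi$ is continuous and injective on $\X$, and it is smooth with Jacobian $1$ on $\X\setminus\{0\}$. It is thus the Brenier map between the uniform measures on $\X$ and on the Jordan domain $\Y=\nabla\phi(\X)$. Away from $0$, the boundary of $\Y$ is piecewise smooth. Near $0$, it is the cusp
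\[
y_1=\frac{\ell}{\ell^2+\pi^2/4},\qquad\ell=\log(1/|y_2|),
\]
which consists of two monotone arcs. Hence $\partial\Y$ is rectifiable.

Now let $\ell=\log(1/t)$. As $t\to0$, the function $\ell^2(H(tZ)-1/\ell)$ converges to $\log Z$, locally uniformly in the right half-plane and hence with all derivatives. By \eqref{eq:leg} and the inverse function theorem, the functions
\[
g_t(z)=\frac{\ell^2}t\Big(\phi(tz_1,z_2/\ell^2)-\frac{tz_1}\ell\Big)
\]
converge in $C^3(Q)$, up to additive constants, to $z_1\log(z_1/\cos z_2)-z_1$. This limit has a positive Hessian. We apply Lemma~\ref{lem:pert} to $g_t$ with $m=1$, and modify $\phi$ accordingly on $[t,2t]\times[-\ell^{-2},\ell^{-2}]$.

On this box, the first component of the map changes by an amount of order $\ell^{-2}$ in quadratic mean, and keeps its distribution. The second component remains $O(t)$. As in the proof of Theorem~\ref{th:maps}, the new target $\nu_t$ satisfies $|\nu_t/\mu-1|\leq\delta$ and
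\[
\W_2(\mu,\nu_t)\leq Ct^{3/2}\ell^{-1},\qquad\nr{T_\mu-T_{\nu_t}}_{\LL^2(\rho)}\geq c\,t^{1/2}\ell^{-3}.
\]
The result follows, since $w\mapsto w^{1/3}|\log w|^{-8/3}$ is increasing on $(0,1)$.
\end{proof}

\section{Lower bounds for potentials}\label{sec:pot}

For a uniform source, potentials are Lipschitz in $\W_2$ \cite{LM}, so we now place the singularity in the source. The perturbation also has to change: those of \S\ref{sec:maps} modify the potential only on $Q_t$, which is too small a set. We prescribe the new target instead, and detect the response of the potential far from $Q_t$ with a test function.

\begin{theorem}[Potentials]\label{th:pot}
Let $d\geq2$, let $\X,\Y$ be convex bodies and let $\mu$ be uniform on $\Y$. Let $a\in(0,1]$ and $\kappa>K(a)^2$. There is a density $\rho$ on $\X$ with $\ctr(\rho)<\kappa$ and the following property. For every $\delta>0$, there are $c,C>0$ and smooth densities $\nu_t$, defined for small $t>0$, such that $|\nu_t/\mu-1|\leq\delta$ and
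\[
\W_2(\mu,\nu_t)\leq Ct^{\frac{3+a}2},\qquad
\nr{\phi_\mu-\phi_{\nu_t}}_{\LL^2(\rho)}\geq c\,t^{1+2a}.
\]
\end{theorem}

It follows that $\beta(\kappa)\leq\frac{2+4a}{3+a}\leq\frac23+\frac{10a}9$ whenever $K(a)^2<\kappa$. We take $a=1$ if $\kappa\leq16$, and let $a$ decrease to $2\kappa^{-1/4}$ otherwise.

\begin{corollary}\label{cor:pot}
For $d\geq2$ and $\kappa>1$, one has $\beta(\kappa)\leq\frac23+3\kappa^{-1/4}$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th:pot}]
Apply Proposition~\ref{prop:insert} with the roles of $\X$ and $\Y$ exchanged, and set $\rho=(\nabla\Psi)_\#\mu$. Then $\psi_\mu=\Psi$ in $\Y$, up to a constant. Define $Q_t\subset\Y$ by \eqref{eq:Qt}. Fix a smooth $\chi\neq0$, supported in the interior of $Q$, with $0\leq\chi\leq1$. For a small $\eps>0$, put
\[
\chi_t(y)=\chi\big(z_1(y)/t,\ z_2(y)/t^a\big),\qquad\nu=\nu_t=(1+\eps t\,\partial_1\chi_t)\,\mu.
\]
Then $\nu/\mu=1+O(\eps)$. On each line parallel to $e_1$, the two densities have the same mass and differ only on an interval of length $t$. Hence $\W_2(\mu,\nu)^2\leq Ct^{3+a}$.

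Write $u=\phi_\nu-\phi_\mu$, $v=\psi_\nu-\psi_\mu$ and $G(y)=G_\mu(\nabla\psi_\nu(y),y)$. By \eqref{eq:gap}, we have $\int G\dd\nu\leq\G$, and thus $\int G\dd\mu\leq2\G$. In the rest of the proof, constants are independent of $\eps$ and $t$.

\emph{Estimate near the perturbation.} Let $I=\int_{Q_t}|\partial_1v|\dd\mu$. An integration by parts in \eqref{eq:gap} gives
\[
\G=\eps t\int\chi_t\,\partial_1v\dd\mu\leq\eps tI.
\]
By homogeneity, $\partial_{11}\Psi(y+se_1)$ is comparable to $t^{a-1}$ for $y\in Q_t$ and $|s|\leq t/2$. The inequality $G_\mu(\nabla\psi_\nu(y),y+se_1)\geq0$, with $s=\pm3\eps t$, therefore yields
\[
G(y)\geq3\eps t\,|\partial_1v(y)|-C\eps^2t^{1+a}\qquad\text{for a.e. }y\in Q_t.
\]
Integrating over $Q_t$ gives $3\eps tI\leq2\eps tI+C\eps^2t^{2+2a}$. Consequently,
\begin{equation}\label{eq:near}
I\leq C\eps\,t^{1+2a},\qquad\G\leq C\eps^2t^{2+2a}.
\end{equation}

\emph{A test function.} Choose $\eta\in C_c^\infty(B)$ with $\eta(x)=x_1$ near $\overline{B'}$. The map $\nabla\Psi$ is injective, sends $B'$ onto itself and is the identity on $B\setminus B'$. Hence
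\[
\nabla\eta\circ\nabla\Psi=\nabla\eta,\qquad\Delta\eta\circ\nabla\Psi=\Delta\eta.
\]
Moreover, $\DD^2\phi_\mu=\mathrm{Id}$ near the support of $\DD^2\eta$, so that $C\phi_\mu\pm\eta$ are convex on $\X$ for $C$ large. Their convexity inequalities between the points $\nabla\psi_\mu(y)$ and $\nabla\psi_\nu(y)$ read
\[
\big|\eta(\nabla\psi_\nu)-\eta(\nabla\psi_\mu)-\sca{\nabla\eta}{\nabla v}\big|\leq CG\qquad\text{a.e. in }\Y.
\]
We integrate against $\nu$. Since $\int\eta(\nabla\psi_\nu)\dd\nu=\int\eta\dd\rho=\int\eta(\nabla\psi_\mu)\dd\mu$, we obtain
\begin{equation}\label{eq:test}
\Big|\int\eta(\nabla\psi_\mu)\dd(\mu-\nu)-\int\sca{\nabla\eta}{\nabla v}\dd\nu\Big|\leq C\G.
\end{equation}
On $Q_t$ we have $\eta(\nabla\psi_\mu)=\partial_1\Psi$ and $\nabla\eta=e_1$. As $\mu$ is uniform, the two integrals in \eqref{eq:test} are respectively
\[
\eps t\int\chi_t\,\partial_{11}\Psi\dd\mu\geq c\,\eps\,t^{1+2a}
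\qquad\text{and}\qquad
-\int v\,\Delta\eta\dd\mu+O(\eps I).
\]
For $\eps$ small enough, \eqref{eq:near} and \eqref{eq:test} give $|\int v\,\Delta\eta\dd\mu|\geq c\,\eps\,t^{1+2a}$.

\emph{Return to the Brenier potentials.} The function $v(y)+u(\nabla\psi_\mu(y))$ equals $G_\nu(\nabla\psi_\mu(y),y)$. By \eqref{eq:gap}, its $\LL^1(\mu)$ norm is at most $\G$. Therefore, for small $t$,
\[
C\nr u_{\LL^2(\rho)}\geq\Big|\int u\,\Delta\eta\dd\rho\Big|\geq\Big|\int v\,\Delta\eta\dd\mu\Big|-C\G\geq c\,\eps\,t^{1+2a}.\qedhere
\]
\end{proof}

\section{H\"older exponent of maps between bounded densities}\label{sec:holder}

This section is devoted to Proposition~\ref{prop:holder}. The existence of some positive H\"older exponent is due to Caffarelli \cite{Caf2}, and our concern is its dependence on $\kappa$.

\begin{remark}[Optimality in the plane]
The map $\nabla\Psi$ of Proposition~\ref{prop:insert} is not H\"older with any exponent larger than $a$, because $\partial_1f(t,0)=t^a\partial_1f(1,0)$. By \eqref{eq:K}, the order $\kappa^{-1/4}$ in Proposition~\ref{prop:holder} is therefore optimal for $d=2$.
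\end{remark}

Write $\phi=\phi_\mu$ and $\psi=\psi_\mu$, and set $\lambda=\inf\rho/\sup\mu$ and $\Lambda=\kappa\lambda$. Since $\X$ and $\Y$ are convex, $\partial\phi$ takes its values in $\Y$ and $\partial\psi$ takes its values in $\X$. The gradients are inverse to each other almost everywhere, and they exchange $\rho$ and $\mu$. For every compact $E\subset\R^d$, we thus have
\begin{equation}\label{eq:MA}
\lambda|E\cap\X|\leq|\partial\phi(E)|\leq\Lambda|E\cap\X|.
\end{equation}
The same holds for $\psi$ and $\Y$, with the constants $1/\Lambda$ and $1/\lambda$.

If $x'\in\partial\psi(y')$, then $x'$ maximizes $\sca\cdot{y'}-\phi$ on $\X$. If also $x''\in\partial\psi(y'')$, comparison with the midpoint $m=(x'+x'')/2$ gives
\begin{equation}\label{eq:mid}
0\leq\tfrac12\big(\phi(x')+\phi(x'')\big)-\phi(m)\leq\tfrac14|x'-x''|\,|y'-y''|.
\end{equation}

\subsection*{The plane}
The argument quantifies the classical fact, due to Alexandrov and Heinz, that a planar convex function whose Hessian determinant is bounded below is strictly convex; see \cite{Fig}. We apply it alternately to $\phi$ and to $\psi$.

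\begin{lemma}\label{lem:tri}
Let $d=2$ and let $\Delta\subset\X$ be a triangle. The mean of $\phi$ over the vertices of $\Delta$ exceeds its value at the centroid by at least $c\sqrt\lambda\,|\Delta|$, where $c>0$ is universal.
\end{lemma}

\begin{proof}
After an area-preserving affine change of variables and the subtraction of an affine function, $\Delta$ is equilateral with centroid $0$, and $\phi$ vanishes at its vertices. Let $h=-\phi(0)$. Since $-\Delta/2\subset\Delta$, convexity gives $-3h\leq\phi\leq0$ on $\Delta$. The subgradients of $\phi$ on $\Delta/2$ thus have norm at most $Ch/\sqrt{|\Delta|}$. By \eqref{eq:MA}, $\lambda|\Delta|/4\leq Ch^2/|\Delta|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder} for $d=2$]
Let $\omega(r)$ be the supremum of $|y-y'|$ over $y\in\partial\phi(x)$, $y'\in\partial\phi(x')$ and $x,x'\in\R^2$ with $|x-x'|\leq r$. Define $\omega^*$ in the same way for $\psi$. Both functions are bounded and non-decreasing. In this proof, the constants $c,C$ depend only on $\X$ and $\Y$.

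Let $|y'-y''|\leq s$, let $x'\in\partial\psi(y')$ and $x''\in\partial\psi(y'')$ be distinct, and put $\ell=|x'-x''|$ and $m=(x'+x'')/2$. Let $r_\X$ be the inradius of $\X$. Some point of $\X$ lies at distance at least $r_\X$ from the line through $x'$ and $x''$. Let $e$ be the unit vector pointing from $m$ to that point. For $r\leq r_\X$, the triangle with vertices $x',x'',m+re$ lies in $\X$, has area at least $c\,\ell r$, and has centroid $m+re/3$. In terms of
\[
g(r)=\frac1r\Big(\phi(m+re)-\frac{\phi(x')+\phi(x'')}2\Big),
\]
Lemma~\ref{lem:tri} reads $g(r)-g(r/3)\geq c\sqrt\lambda\,\ell$.

We sum this inequality over $N$ consecutive scales. The difference quotient $k(r)=(\phi(m+re)-\phi(m))/r$ satisfies $g(r)\leq k(r)\leq g(r)+s\ell/(4r)$, by \eqref{eq:mid}. Hence, if $3^Nr\leq r_\X$,
\[
\omega(3^Nr)\geq k(3^Nr)-k(r)\geq cN\sqrt\lambda\,\ell-\frac{s\ell}{4r}.
\]
Take $r=s/\sqrt\lambda$ and $N\geq C$, and pass to the supremum over $\ell$. This proves the first of the following inequalities, and the second one is symmetric:
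\[
\omega\big(3^Ns/\sqrt\lambda\big)\geq cN\sqrt\lambda\,\omega^*(s),\qquad
\omega^*\big(3^N\sqrt\Lambda\,s\big)\geq\frac{cN}{\sqrt\Lambda}\,\omega(s).
\]
They hold for all $s$ below a threshold depending only on $\X,\Y,\kappa,N$. Combining them, we find
\[
\omega\big(9^N\sqrt\kappa\,s\big)\geq c\,N^2\kappa^{-1/2}\,\omega(s),
\]
and likewise for $\omega^*$. For $N=\lceil C\kappa^{1/4}\rceil$, the factor on the right is at least $2$. By iteration, $\phi$ and $\psi$ satisfy $(H_a)$ with
\[
a=\frac{\log2}{\log(9^N\sqrt\kappa)}\geq c\,\kappa^{-1/4}.\qedhere
\]
\end{proof}

\subsection*{Higher dimensions}
Here we follow Caffarelli's idea \cite{Caf1,Caf2} of comparing a thin cap of a sublevel set with its gradient image, and we keep track of the constants.

\begin{proof}[Proof of Proposition~\ref{prop:holder} for $d\geq3$]
Let $x_0\in\operatorname{int}\X$ be a point of differentiability of $\phi$ with $\nabla\phi(x_0)\in\operatorname{int}\Y$. Almost every point of $\X$ is of this type. After translations, we may assume that $x_0=0$, $\nabla\phi(0)=0$ and $\phi(0)=0$. Then $\phi\geq0$, and its sublevel sets are bounded.

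Let $z\in\R^d$, $y\in\partial\phi(z)$ and $h>\phi(z)+\phi(-z)$. We claim that
\begin{equation}\label{eq:claim}
D:=\sca zy/h\leq C_d\sqrt\kappa.
\end{equation}
We may assume $D\geq10$. Set
\[
S=\{\phi\leq4h\},\qquad P=\{p:\ \sca px\leq h\text{ for all }x\in S\}.
\]
By convexity, $\partial\phi(S/2)\subset8P$. Hence \eqref{eq:MA} gives $\lambda|S\cap\X|\leq16^d|P|$. Consider
\[
\Sigma=\big\{sy+p/4:\ s\in[\tfrac14,\tfrac12],\ p\in P\big\}.
\]
Since $\pm z\in S$, we have $|\sca pz|\leq h$ on $P$. The translates $sy+P/4$, for values of $s$ spaced by $1/D$, are therefore disjoint, and $|\Sigma|\geq4^{-d-1}D|P|$.

Let $q=sy+p/4\in\Sigma$. For $x\in S$, we have $\sca y{x-z}\leq4h$ and $\sca p{x-z}\leq2h$. The function $\phi-\sca q{\cdot-z}$ is thus at least $3h/2$ on $\partial S$, while it is less than $h$ at $z$. It has a minimum at an interior point $x$ of $S$, where $q\in\partial\phi(x)$ and $\sca q{z-x}\leq h$. The last inequality implies $\sca yx\geq(D-6)h$. We have shown that $\Sigma\subset\partial\phi(S')$, where
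\[
S'=\{x\in S:\ \sca yx\geq(D-6)h\}.
\]
As $\sca yx\leq(D+4)h$ on $S$, the subset $\frac{D-6}{D+4}(S\cap\X)$ of $S\cap\X$ meets $S'$ in a null set. Hence $|S'\cap\X|\leq10d\,|S\cap\X|/D$. By \eqref{eq:MA},
\[
4^{-d-1}16^{-d}D\lambda\,|S\cap\X|\leq|\Sigma|\leq\frac{10d\,\Lambda}D\,|S\cap\X|,
\]
which proves \eqref{eq:claim}.

For a unit vector $e$, let $g(s)=\phi(x_0+se)+\phi(x_0-se)-2\phi(x_0)$. Applying \eqref{eq:claim} to $z=\pm se$ gives $sg'(s)\leq n\,g(s)$ almost everywhere, with $n=2C_d\sqrt\kappa\geq2$. Thus $g(s)/s^n$ is non-increasing. On the other hand, $G_\mu\leq\diam\X\diam\Y$ on $\X\times\Y$. With $r_\Y$ the inradius of $\Y$, Definition~\ref{def:pot} then yields
\[
g(s)\geq2r_\Y s-2\diam\X\diam\Y.
\]
So $g(s_0)\geq1$ for some $s_0\geq\diam\X$ depending only on $\X$ and $\Y$, and $g(s)\geq(s/s_0)^n$ for $s\leq s_0$. By continuity, this bound holds for every $x_0\in\X$.

Combined with \eqref{eq:mid}, it gives $|x'-x''|^{n-1}\leq(2s_0)^n|y'-y''|$. Hence $\psi$ satisfies $(H_a)$ with $a=1/(n-1)\geq c\,\kappa^{-1/2}$. The statement for $\phi$ is symmetric.
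\end{proof}

\end{document}
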